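\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\hat{h}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ep}{\epsilon}
\begin{document}

\title{Deterministic Identification with QPSK over Fading Channels: The Order of the Gap to Capacity with and without CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic identification with QPSK over one fading block is known to reach two bits per symbol even \emph{without} channel side information (CSI). We determine the order of the gap between the optimal log code size and its first-order term, and show that CSI can change this order. Consider i.i.d.\ Rayleigh block fading with fixed coherence time $T\geq2$, SNR $P$, and fixed positive error rates whose sum is below one. The gap at length $n$ is $\Theta(\sqrt n)$ if $\rho<1/4$, $\Theta(\sqrt{n/\log n})$ if $\rho=1/4$, and $\Theta(n^{1+\rho-\sqrt{\rho^2+2\rho}})$ if $\rho>1/4$. Here $\rho=P$ \emph{with} CSI and $\rho=(T-1)P^2/(1+TP)$ \emph{without} CSI. This follows from a theorem that gives the gap of every finite-input memoryless channel up to a logarithmic factor and one bit, and up to constant factors under a symmetry and a growth condition. For one fading block with an almost surely nonzero coefficient, the gap is $\Theta(\sqrt n)$ at every SNR, with or without CSI. Exact leading constants remain open.
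\end{abstract}

\begin{IEEEkeywords}
deterministic identification, fading channels, second-order asymptotics
\end{IEEEkeywords}

\section{Introduction}

A receiver in the identification problem of Ahlswede and Dueck \cite{ad} has one question to answer: was its own message sent? For a deterministic encoder and a discrete memoryless channel (DMC), the capacity is the logarithm of the number of inputs with distinct output laws, however strong the noise is \cite{jaja,spbd}. Li \emph{et al.} \cite{li} found the same behavior for QPSK over a fading block whose coefficient is unknown at both ends. Their blind codes reach two bits per symbol, and they proposed to let one codeword serve as both an address and a pilot.

The capacity therefore does not tell a designer what is gained from a higher SNR or a better channel estimate. That information lies in the \emph{redundancy}, the number of bits by which the best code falls short of the first-order term. A finite-length existence bound of Gilbert--Varshamov (GV) type was given in \cite{li}, with no matching converse. Even for the binary symmetric channel (BSC) with small fixed error rates, the recent bounds of \cite{liu} leave the redundancy between the orders $\log n$ and $\sqrt n\log n$.

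In this paper, we find the order of the redundancy of QPSK in two fading models. The first has independent Rayleigh blocks of fixed length $T$ (Theorem \ref{theo2}). Its redundancy has a phase transition at effective SNR $\rho=1/4$. Below this value the order is $\sqrt n$. Above it the order is $n^{\gamma(\rho)}$, where
\begin{equation}
\label{gamma}
\gamma(\rho)=1+\rho-\sqrt{\rho^2+2\rho}<\tfrac12 .
\end{equation}
With CSI, $\rho$ is the SNR $P$. Without CSI, $\rho=(T-1)P^2/(1+TP)$, which is the SNR that a symbol has when the other $T-1$ symbols of its block are pilots. This gives an exact meaning to the double use of the codeword proposed in \cite{li}. It also shows that, for $P>1/4$, the absence of CSI multiplies the redundancy by a power of $n$.

The second model is the single block of \cite{li} (Theorem \ref{theo3}). If the coefficient is almost surely nonzero, the redundancy is $\Theta(\sqrt n)$ at every SNR. For Rayleigh fading and error rates $\lambda_1\leq\lambda_2\leq1/(64\max\{1,P\})$, we find the coefficient of $\sqrt n$ up to an absolute factor, and the same formula holds with and without CSI.

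The first result is a case of a general one (Theorem \ref{theo1}), which relates the redundancy of any finite-input memoryless channel to the number of randomly placed symbol changes that a receiver can just detect.

Section II reviews earlier work and the sources of our tools. Section III contains the theorems and their proofs. Section IV evaluates the exponents, and Section V concludes.

\section{Background}

\subsection{Deterministic Identification}
Let $W$ be a memoryless channel with a finite input alphabet $\XX$ and an arbitrary measurable output space. A deterministic identification code of length $L$ is a set $\CC\subseteq\XX^L$ with regions $\{\DD_x\}_{x\in\CC}$ such that
\begin{equation}
W^L(\DD_x^c|x)\leq\lambda_1,\qquad W^L(\DD_x|x')\leq\lambda_2
\end{equation}
for all distinct $x,x'\in\CC$. These are the type-I and type-II error constraints. We always assume $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$. Two codewords then cannot have the same output law, so we may merge letters with the same law. Let $q\geq2$ be the number of remaining letters and $M^*$ the largest code size. The redundancy is
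\begin{equation}
r^*=L\log q-\log M^* .
\end{equation}

The closest results are those of Colomer \emph{et al.} \cite{rr} for DMCs and Liu \emph{et al.} \cite{liu} for the BSC. For the BSC with error rates $e^{-t}$, where $t$ grows as a power of $L$ below one, they place $r^*$ between the orders $t\log L$ and $\sqrt{Lt}\log L$. Their converses compare two codewords at a time.

\subsection{Identification over Fading Channels}
With continuous inputs, the log code size grows as $n\log n$. Bounds for fading channels appear in \cite{li,vdb}, and the capacity of the Gaussian channel on this scale was determined in \cite{opt}, using the layered codes introduced in \cite{galaxy}. These capacity results do not give the redundancy of a fixed constellation.

\subsection{Sparse Mixtures and Layered Codes}
Our converse compares one codeword with a mixture of many others. The truncated second moment and the role of likelihood-ratio tails come from sparse mixture detection \cite{ingster,dj,cw}. A similar second moment for spread random sets is used in \cite{spread}. To find the mixture inside a code, we use the rank bound from the theory of Sperner capacity \cite{cfgls,blokhuis}.

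Our codes use one test for each scale of distance, an idea taken from \cite{galaxy,opt}. Keeping only the words that lie well inside a cluster at every scale is in the spirit of padded partitions \cite{mn}.

\section{Identification with and without CSI}

\subsection{Notations and Definitions}
We write $\log$ for the binary and $\ln$ for the natural logarithm, and $\jj=\sqrt{-1}$. The set of positions where two words differ is $F(x,x')$, and $d(x,x')=|F(x,x')|$. We use Bernstein's inequality in the following form. If independent summands lie within $b$ of their means and have total variance at most $v$, a one-sided deviation $\tau$ of their sum has probability at most $\exp(-\tau^2/(2v+2b\tau/3))$.

Let $W_a$ be the output law of letter $a$, with density $w_a$ with respect to a common measure and expectation $\E_a$. For $a\neq b$, put $\xi_{ab}=w_b/w_a$, with $\xi_{ab}=\infty$ where $w_a=0$. For $0<\ep\leq1$, define
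\begin{align}
\phi_{ab}(\ep)&=\ep\,\E_b\min\{\ep\xi_{ab},1\},\\
\phi(\ep)&=\min_{\text{cycles}}\ \max_{\text{edges }a\to b}\phi_{ab}(\ep).
\end{align}
A cycle is a sequence $a_1\to\cdots\to a_\ell\to a_1$ of $\ell\geq2$ distinct letters.

The function $\phi$ is continuous, and $\phi(\ep)/\ep$ is positive, nondecreasing and at most one. By the Cauchy--Schwarz inequality, $\phi_{ab}(1)\geq\int w_b^2/(w_a+w_b)\geq\frac12$. Hence
\begin{equation}
\Psi(L,t)=L\,\phi^{-1}(t/L)
\end{equation}
is well defined for $1\leq t\leq L/2$, and $t\leq\Psi(L,t)\leq t\Psi(L,1)$.

The block fading channel with coherence time $T$ is
\begin{equation}
y_l=h_lc_l+N_l,\qquad l=1,\ldots,n/T .
\end{equation}
Each $c_l$ consists of $T$ QPSK symbols $\sqrt{P/2}(\pm1\pm\jj)$. The noise vectors $N_l\sim\CN(0,I_T)$ and the coefficients $h_l$ are independent. With CSI, the decoding regions may depend on the $h_l$. Without CSI they may not. In both cases the transmitter does not know the $h_l$, and the error rates are averaged over them, as in \cite{li}.

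\subsection{Codes of High Rate}
The first lemma shows that every large code contains a codeword whose neighbors are spread over all positions.

\begin{Le}
\label{le1}
Let $\CC\subseteq\XX^L$ have size $q^L2^{-r}$, and suppose that $\ep=1.4\,q(r+1)/L\leq1$. Fix a cycle. There are $x\in\CC$ and a random $X'\in\CC\setminus\{x\}$ such that $x_i\to X_i'$ is an edge of the cycle for every $i\in F=F(x,X')$, and
\begin{equation}
\label{spread}
\Pr(J\subseteq F)\leq\ep^{|J|}\quad\text{for every set } J .
\end{equation}
Moreover, let $Q_0=\bigotimes_{i=1}^LQ_i$. Let $\tilde Q$ be the mixture obtained by replacing $Q_i$ with $\tilde Q_i$ for $i\in F$, where $\chi^2(\tilde Q_i\|Q_i)\leq v$. Then every region $\DD$ satisfies
\begin{align}
Q_0(\DD)-\tilde Q(\DD)&\leq\sqrt{e^{vL\ep^2}-1},\label{tv}\\
\tilde Q(\DD^c)^2&\leq Q_0(\DD^c)\,e^{vL\ep^2}.\label{cs}
\end{align}
\end{Le}

\begin{proof}
Let $A$ be the $q\times q$ matrix with $1$ on the diagonal, $-1$ on the edges of the cycle, and $0$ elsewhere. The rows of the letters in the cycle sum to zero, so $A$ has rank at most $q-1$. For a set $S$ of positions, let $A_S$ be the tensor product with factor $A$ on $S$ and $I_q$ off $S$. Its rank is at most $q^L(1-1/q)^{|S|}$.

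Call $x\in\CC$ isolated if $A_S(x,x')=0$ for all $x'\in\CC\setminus\{x\}$. The isolated words index an identity submatrix, so their number is at most the rank. Put each position in $S$ independently with probability $\ep/2$. The expected number of isolated words is at most
\[
q^Le^{-\ep L/(2q)}=q^Le^{-0.7(r+1)}\leq|\CC|/2 .
\]
Thus some $x$ is not isolated with probability at least $\frac12$. Condition $S$ on this event, and choose $X'\in\CC\setminus\{x\}$ with $A_S(x,X')\neq0$. All changes follow the cycle and $F\subseteq S$. For nonempty $J$ we get $\Pr(J\subseteq F)\leq2(\ep/2)^{|J|}$, which proves (\ref{spread}).

Let $F'$ be an independent copy of $F$. Then
\begin{align*}
\int\Big(\frac{d\tilde Q}{dQ_0}\Big)^2dQ_0&\leq\E(1+v)^{|F\cap F'|}\\
&=\sum_Jv^{|J|}\Pr(J\subseteq F)^2\leq(1+v\ep^2)^L .
\end{align*}
Both (\ref{tv}) and (\ref{cs}) follow by the Cauchy--Schwarz inequality.
\end{proof}

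The second lemma builds codes in which each codeword has one center at every scale and is far from all other centers of that scale.

\begin{Le}
\label{le2}
For $k$ in a finite set, let $1\leq m_k\leq L/2$ be an integer, let $\eta_k\geq0$, and put $\beta_k=\ln\frac{(q-1)(L-m_k)}{m_k}$. For every word $x$, let $U_k(x)$ consist of at least half of the words at distance $m_k$ from $x$. Let $0<d_*\leq L$. There are a code $\CC$ with minimum distance greater than $d_*$ and centers $u_k(x)\in U_k(x)$ such that, for all $x,x'\in\CC$ and all $k$,
\begin{equation}
\label{margin}
u_k(x')=u_k(x)\quad\text{or}\quad d(x',u_k(x))>m_k+\eta_k ,
\end{equation}
and
\begin{equation}
\label{cost}
\ln\frac{q^L}{|\CC|}\leq d_*\ln\frac{eqL}{d_*}+\sum_k\big(\eta_k\beta_k+\ln(2e(L+1))\big).
\end{equation}
\end{Le}

\begin{proof}
A Hamming sphere of radius $i$ has $s_i=\binom Li(q-1)^i$ words. We have $s_i\leq s_{m_k}$ for $i\leq m_k$, and $s_{i+1}\leq e^{\beta_k}s_i$ for $i\geq m_k$. A ball of radius $m_k+\eta_k$ therefore has size $B_k\leq(L+1)s_{m_k}e^{\eta_k\beta_k}$.

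For each $k$, mark every word with probability $1/B_k$, all choices being independent. Call $x$ good for $k$ if its ball of radius $m_k+\eta_k$ contains exactly one word marked for $k$, and this word lies in $U_k(x)$. Denote that word by $u_k(x)$. This event has probability at least
\[
\frac{s_{m_k}}{2B_k}\Big(1-\frac1{B_k}\Big)^{B_k-1}\geq\frac{e^{-\eta_k\beta_k}}{2e(L+1)} .
\]
These events are independent over $k$. Fix marks for which the number of words good for every $k$ is at least its mean. These words satisfy (\ref{margin}), because the only marked word in the ball around $x'$ is $u_k(x')$.

Finally, select words greedily at distances greater than $d_*$. Each selection removes at most $(eqL/d_*)^{d_*}$ words, which gives (\ref{cost}).
\end{proof}

\subsection{Asymptotic Analysis for Finite Input Alphabets}
Fix $K\geq1$, and call a pair $(a,b)$ of distinct letters \emph{$\ep$-visible} if $\phi_{ab}(\ep)\geq\phi(\ep)/K$. The next lemma provides the test for one scale.

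\begin{Le}
\label{le3}
There is $c_0>0$, depending only on $W$ and $K$, with the following property. Let $x,u\in\XX^L$ and $0<\ep\leq1$. Let $\EE\supseteq F(x,u)$ be a set of at most $m$ positions. There is a region $\DD$ with
\[
W^L(\DD^c|x)\leq q^2e^{-c_0m\phi(\ep)},\quad W^L(\DD|x')\leq e^{-c_0m\phi(\ep)}
\]
for every $x'$ that satisfies the following conditions:
\begin{enumerate}
\item[(a)] $(x',u)$ and $(x,u)$ have the same joint type;
\item[(b)] $d=d(x,x')\geq\ep m$;
\item[(c)] $(x_i,x_i')$ is $\ep$-visible for at least $d/q$ positions $i\in\EE$.
\end{enumerate}
\end{Le}

\begin{proof}
\emph{Case 1: $\phi(\ep)\leq2q^3K\ep^2$.} Fix a finite partition of the output space on which the laws $W_a$ remain distinct. Let $v_a$ be the resulting probability vectors, and $\omega=\min_{a\neq b}\|v_a-v_b\|^2$. Regard $f_i=v_{u_i}-v_{x_i}$ as a function of the output. It takes values in $[-1,1]$ and vanishes for $i\notin\EE$. Put
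\[
Z=\sum_i\big(f_i(y_i)-\langle f_i,v_{x_i}\rangle\big).
\]
Under $x$ the mean of $Z$ is zero. Under $x'$ it is
\[
\tfrac12\sum_i\big(\|v_{x_i'}-v_{x_i}\|^2+\|v_{u_i}-v_{x_i}\|^2-\|v_{u_i}-v_{x_i'}\|^2\big).
\]
The last two sums cancel by (a), so the mean is at least $\omega\ep m/2$. Accept if $Z\leq\omega\ep m/4$. Hoeffding's inequality bounds both errors by $e^{-\omega^2\ep^2m/32}$, which suffices in this case.

\emph{Case 2: $\phi(\ep)>2q^3K\ep^2$.} For a visible pair $(a,b)$, write $\varphi=\phi_{ab}(\ep)$ and $g=\min\{\ep\xi_{ab},1\}$. Then $\varphi\geq2q^3\ep^2$ and
\[
\E_ag\leq\ep,\qquad\E_bg=\varphi/\ep,\qquad\E_ag^2\leq\ep\,\E_bg=\varphi .
\]
Accept if, for every visible pair,
\[
Z_{ab}=\sum_{i\in\EE:\,x_i=a}\big(g(y_i)-\E_ag\big)\leq\frac{m\varphi}{4q^3}.
\]
Under $x$, $Z_{ab}$ has mean zero and variance at most $m\varphi$. Bernstein's inequality and a union bound give the first claim.

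Under $x'$, condition (c) provides a visible pair $(a,b)$ that occurs at $j\geq d/q^3$ positions of $\EE$. Let $Z'$ be the sum of $g(y_i)$ over these positions, plus the terms of $Z_{ab}$ at unchanged positions. Since $g\geq0$, we have $Z_{ab}\geq Z'-d\ep$. The mean $\mu=j\varphi/\ep$ of $Z'$ satisfies
\[
\mu\geq m\varphi/q^3,\qquad d\ep\leq q^3j\ep\leq\mu/2 .
\]
Acceptance thus requires $Z'\leq3\mu/4$. The variance of $Z'$ is at most $m\varphi+\mu\leq(q^3+1)\mu$, so Bernstein's inequality gives the second claim.
\end{proof}

\begin{theo}
\label{theo1}
Let $W$ be a memoryless channel with $q\geq2$ input letters that have distinct output laws.
\begin{enumerate}
\item[(i)] For fixed $\lambda_1,\lambda_2$, there are $c,C>0$ such that, for all large $L$,
\begin{equation}
c\,\Psi(L,1)\leq r^*+1\leq C\,\Psi(L,1)\log L .
\end{equation}
\item[(ii)] Suppose that, for some $K\geq1$ and $\kappa>0$,
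\begin{equation}
\label{reg}
\phi_{ab}(\ep)\leq K\phi_{ba}(\ep),\quad\phi(\theta\ep)\leq K\theta^{1+\kappa}\phi(\ep)
\end{equation}
for all $a\neq b$ and $\theta,\ep\in(0,1]$. Then $r^*=\Theta(\Psi(L,1))$ for fixed $\lambda_1,\lambda_2$. For $\lambda_1=\lambda_2=e^{-t}$,
\begin{equation}
r^*=\Theta(\Psi(L,t))
\end{equation}
as $L\to\infty$, uniformly in $1\leq t\leq L/2$.
\end{enumerate}
\end{theo}

\begin{proof}
\emph{Converse.} Take an optimal code and put $\ep=1.4\,q(r^*+1)/L$. Set $t=1$ when the error rates are fixed. We claim that, for some $c>0$,
\begin{equation}
\label{claim}
\ep\geq c\,\phi^{-1}(t/L).
\end{equation}
This is immediate if $\ep$ exceeds a positive constant, so assume $\ep\leq1$. Because $\phi(\ep)/\ep$ is nondecreasing, it is enough to prove $z\geq ct$, where $z=L\phi(\ep)$ and $c\leq1$.

Let $\delta=\phi(\ep)/\ep$. If $\delta>\frac12$, then $z>L\ep/2>1$, which settles the case $t=1$. Under (\ref{reg}), $\delta>\frac12$ also gives $K\ep^\kappa>\frac12$, which settles every $t$. We may therefore assume $\delta\leq\frac12$.

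Apply Lemma \ref{le1} to a cycle that attains $\phi(\ep)$. Let $Q_0=W^L(\cdot|x)$ and $\DD=\DD_x$. If $x_i=a$ and $a\to b$ is an edge of the cycle, let $\tilde Q_i$ be $W_b$ conditioned on $\{\xi_{ab}\leq1/\ep\}$. Other positions never belong to $F$. By the definition of $\phi_{ab}$,
\[
W_b(\xi_{ab}>1/\ep)\leq\delta,\quad\E_b[\xi_{ab};\,\xi_{ab}\leq1/\ep]\leq\phi(\ep)/\ep^2 .
\]
Hence $W_b\geq(1-\delta)\tilde Q_i$ as measures, and we can take $v=4\phi(\ep)/\ep^2$. Let $\tilde Q_F$ be the component of $\tilde Q$ that belongs to $F$. Then
\begin{equation}
\label{trunc}
\lambda_2\geq\E\,W^L(\DD|X')\geq\E\big[(1-\delta)^{|F|}\tilde Q_F(\DD)\big].
\end{equation}
Since $\E|F|\leq\ep L$, the right side is at least $\tilde Q(\DD)-z$. With (\ref{tv}), this gives
\[
1-\lambda_1-\lambda_2\leq z+\sqrt{e^{4z}-1}.
\]
So $z$ is bounded below by a positive constant, which proves the claim for fixed error rates.

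Now let $\lambda_1=\lambda_2=e^{-t}$. The lower bound on $z$ is uniform, since $\lambda_1+\lambda_2\leq2/e$. If $\tilde Q(\DD)\leq\frac12$, then (\ref{cs}) gives $\lambda_1\geq e^{-4z}/4$. Otherwise, use $\Pr(|F|>4\ep L)\leq\frac14$ and $1-\delta\geq e^{-2\delta}$ in (\ref{trunc}) to get $\lambda_2\geq e^{-8z}/4$. In both cases $t\leq8z+\ln4=O(z)$, and (\ref{claim}) follows.

Thus $r^*+1=\Omega(\Psi(L,t))$. Under (\ref{reg}), put $\kappa'=\kappa/(1+\kappa)$. Then $\phi(\ep)\leq K\ep^{1+\kappa}$ implies
\begin{equation}
\label{poly}
\Psi(L,t)\geq\Psi(L,1)=\Omega(L^{\kappa'}),
\end{equation}
so the added $1$ can be dropped.

\emph{Achievability.} It suffices to reach error rates $e^{-t}$, because $\Psi(L,t)\leq t\Psi(L,1)$ covers fixed error rates. We first prove (ii). For a large constant $C_1$, put
\[
m_k=\lfloor L2^{-k}\rfloor,\qquad t_k=C_1(k+1)t .
\]
Let $k_*\geq0$ be the largest $k$ with $t_k\leq m_k/2$. If there is none, then $\Psi(L,t)\geq t>L/(2C_1)$ and the trivial bound $r^*\leq L\log q$ is enough. For $0\leq k\leq k_*$, put
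\[
\ep_k=\phi^{-1}(t_k/m_k),\qquad d_k=\ep_km_k .
\]

Apply Lemma \ref{le2} with the indices $1\leq k\leq k_*$, full spheres $U_k(x)$, margins $\eta_k=d_{k-1}$ and $d_*=d_{k_*}$. Let $u_0(x)$ be one fixed constant word. Keep the largest subcode on which the joint type of $(x,u_k(x))$ is constant for each $0\leq k\leq k_*$. This costs $O(\log^2L)$ bits. Let $\DD_x$ be the intersection over $k$ of the regions of Lemma \ref{le3} for $u_k(x)$, $m_k$ and $\ep_k$. We take $\EE$ to be all positions for $k=0$, and $\EE=F(x,u_k(x))$ for $k\geq1$. The type-I error rate is at most $\sum_kq^2e^{-c_0t_k}\leq e^{-t}$ if $C_1$ is large.

Let $x'$ be another codeword, at distance $d$. Take the smallest $k$ with $d\geq d_k$, which exists since $d>d_{k_*}$. Condition (b) holds for this $k$. We check (a) and (c).

If $k=0$, the words $x,x'$ have the same type, which is (a). The edges $x_i\to x_i'$, $i\in F(x,x')$, then form a multigraph with equal in- and out-degrees. It splits into at least $d/q$ cycles. Each cycle contains a visible edge by the definition of $\phi$, which gives (c).

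If $k\geq1$, then $d<\eta_k$. By (\ref{margin}) and the triangle inequality, $u_k(x')=u_k(x)$, which gives (a). Each change outside $\EE$ raises the distance to this center by one, and each change inside $\EE$ lowers it by at most one. As the distance is unchanged, at least $d/2$ changes lie in $\EE$. All pairs are visible by (\ref{reg}), since $\phi\leq\max\{\phi_{ab},\phi_{ba}\}$. This gives (c).

The type-II error rate is therefore at most $e^{-c_0t_k}\leq e^{-t}$.

It remains to bound (\ref{cost}). Use (\ref{reg}) with $\ep=\ep_k$ and $\theta\ep=\phi^{-1}(t/L)$ to get
\[
\ep_k\leq\phi^{-1}(t/L)\Big(\frac{Kt_kL}{t\,m_k}\Big)^{1/(1+\kappa)} .
\]
Hence
\begin{equation}
\label{decay}
d_k\leq KC_1(k+1)2^{-\kappa'k}\,\Psi(L,t).
\end{equation}
Since $\beta_k\leq\ln(q2^{k+1})$, we have $\sum_k\eta_k\beta_k=O(\Psi(L,t))$. The maximality of $k_*$ gives $L2^{-k_*}\leq10t_{k_*}\leq10d_*$. The first term of (\ref{cost}) is thus $O((k_*+1)d_{k_*})$, which is $O(\Psi(L,t))$ by (\ref{decay}). The remaining $O(\log^2L)$ bits are absorbed by (\ref{poly}). This proves (ii).

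For (i), take $K=1$, no centers in Lemma \ref{le2}, and $d_*=d_0$. Keep one type class and use only the test for $k=0$. That test does not need (\ref{reg}), and the cost is $O(d_0\log L)$ bits.
\end{proof}

\begin{re}
If all divergences $\chi^2(W_b\|W_a)$ are finite, then every $\phi_{ab}(\ep)$ is $\Theta(\ep^2)$ and $r^*=\Theta(\sqrt{Lt})$. For fixed or equal error rates, this closes the gap between the orders in \cite{liu}. On Rayleigh fading channels these divergences can be infinite, because rare strong blocks expose single symbols.
\end{re}

\subsection{Rayleigh Block Fading}
Let $T$ and $P>0$ be fixed, let the $h_l\sim\CN(0,1)$ be i.i.d., and let $n$ be a multiple of $T$. Define
\begin{align}
C_{DI}&=2,&\rho&=P&&\text{with CSI},\notag\\
C_{DI}&=2-\frac2T,&\rho&=\frac{(T-1)P^2}{1+TP}&&\text{without CSI}.\label{rho}
\end{align}
Without CSI we assume $T\geq2$.

\begin{theo}
\label{theo2}
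For QPSK with fixed $\lambda_1,\lambda_2$, the following holds with $t=1$:
\begin{equation}
nC_{DI}-\log M^*=
\begin{cases}
\Theta\big(\sqrt{nt}\big),&\rho<\frac14,\\[2pt]
\Theta\big(\sqrt{nt/\ln(n/t)}\big),&\rho=\frac14,\\[2pt]
\Theta\big(n^{\gamma}t^{1-\gamma}\big),&\rho>\frac14,
\end{cases}
\end{equation}
where $\gamma=\gamma(\rho)$ is given by (\ref{gamma}). For $\lambda_1=\lambda_2=e^{-t}$, it holds uniformly in $1\leq t\leq n/(2T)$.
\end{theo}

\begin{proof}
Regard a block as one letter, so that $L=n/T$. With CSI, the output is $(h,y)$, and all $4^T$ blocks have distinct laws. Without CSI, $W_a=\CN(0,I_T+aa^H)$. Two blocks then have the same law exactly when they differ by a factor in $\{\pm1,\pm\jj\}$, so $q=4^{T-1}$. In both cases $L\log q=nC_{DI}$.

We first show that, for distinct letters and $0\leq s\leq1$,
\begin{equation}
\label{mgf}
\E_a\xi_{ab}^s=\int w_a^{1-s}w_b^s=\frac1{1+s(1-s)D_{ab}}
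\end{equation}
for some $D_{ab}=D_{ba}>0$. With CSI, the integral given $h$ is $\exp(-s(1-s)|h|^2\|a-b\|^2)$. Averaging over $h$ gives (\ref{mgf}) with $D_{ab}=\|a-b\|^2$. The smallest value is $2P$.

Without CSI we use the Gaussian integral familiar from noncoherent Chernoff bounds \cite{hm}. The covariance of $W_a$ has determinant $1+TP$ and inverse $I_T-aa^H/(1+TP)$. The integral in (\ref{mgf}) is therefore the reciprocal of
\[
(1+TP)\det\Big(I_T-\frac{(1-s)aa^H+s\,bb^H}{1+TP}\Big).
\]
The matrix in the numerator has rank at most two. Its two leading eigenvalues have sum $TP$ and product $s(1-s)(T^2P^2-|a^Hb|^2)$. This gives (\ref{mgf}) with
\begin{equation}
D_{ab}=\frac{T^2P^2-|a^Hb|^2}{1+TP}.
\end{equation}
The ratios $\zeta_i=b_i/a_i\in\{\pm1,\pm\jj\}$ are not all equal, so at least $T-1$ pairs of them differ. Thus
\[
T^2-\Big|\sum_i\zeta_i\Big|^2=\sum_{i<i'}|\zeta_i-\zeta_{i'}|^2\geq2(T-1),
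\]
with equality when one symbol is multiplied by $\jj$. In both models, therefore, $\min_{a\neq b}D_{ab}=2\rho$.

Let $p>1$ solve $p(p-1)D_{ab}=1$. The right side of (\ref{mgf}) equals $\frac p{p-s}\cdot\frac{p-1}{p-1+s}$. A moment generating function on an interval determines the law. Under $W_a$, the variable $\ln\xi_{ab}$ consequently has density $c_pe^{-pu}$ for $u>0$ and $c_pe^{(p-1)u}$ for $u<0$, where $c_p=\frac{p(p-1)}{2p-1}$. The laws are mutually absolutely continuous, so
\begin{align*}
\phi_{ab}(\ep)&=\E_a\min\{(\ep\xi_{ab})^2,\ep\xi_{ab}\}\\
&=c_p\Big(\frac{\ep^2}{p+1}+\ep^2\!\int_0^{\ln(1/\ep)}\!\!e^{(2-p)u}du+\frac{\ep^p}{p-1}\Big).
\end{align*}
This is $\Theta(\ep^2)$ for $p>2$, $\Theta(\ep^2\ln(e/\ep))$ for $p=2$, and $\Theta(\ep^p)$ for $p<2$.

Since $\phi_{ab}=\phi_{ba}$, we have $\phi=\min_{a\neq b}\phi_{ab}$. Its order is set by the largest $p$, which solves $2\rho\,p(p-1)=1$. Condition (\ref{reg}) holds with $1+\kappa=\min\{p,\frac32\}$. Finally, $p$ decreases in $\rho$, equals $2$ at $\rho=\frac14$, and satisfies $1-1/p=\gamma(\rho)$. Inverting $\phi$ in Theorem \ref{theo1}(ii) gives the three cases.
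\end{proof}

\begin{re}
The blind value of $\rho$ in (\ref{rho}) is the effective SNR of a training scheme with $T-1$ pilots of power $P$ \cite{hh}. A blind code thus gives up one symbol per block in rate, while its exponent is that of $T-1$ pilots for every symbol. The proof applies to any finite set of equal-energy blocks with at least two distinct laws, with $\rho=\frac12\min D_{ab}$ and first-order term $L\log q$.
\end{re}

\begin{re}
For $\rho>\frac14$ and error rates $e^{-nE}$ with $E$ small, the rate lies $\Theta(E^{1-\gamma})$ below capacity. The best error exponent near capacity is therefore of order $(C_{DI}-R)^p$, with $p=\frac12(1+\sqrt{1+2/\rho})<2$.
\end{re}

\subsection{Blind Identification over One Fading Block}
We now take $T=n$, as in \cite{li}, and allow any fading law with $\Pr(h=0)=0$. This channel is not memoryless over a fixed alphabet, so Theorem \ref{theo1} does not apply. There is also a new obstacle. Changing $\sqrt n$ symbols moves the correlation with a codeword as much as changing $h$ by order $n^{-1/2}$, and estimating $h$ that accurately takes order $n$ pilots. We avoid this by using the centers of Lemma \ref{le2} to form tests whose weights sum to zero.

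Let $r^*$ and $r^*_{CSI}$ denote $2n-\log M^*$ without and with CSI, so that $r^*_{CSI}\leq r^*$. Put $V(h)=e^{4P|h|^2}-1$. Let $\Delta(\lambda_1,\lambda_2)$ be the infimum of all $s\geq0$ for which some Borel set $H\subseteq\mathbb C$ satisfies
\begin{equation}
\Pr(h\notin H)\leq\lambda_2,\quad\E\big[e^{-s^2V(h)};\,h\in H\big]\leq\lambda_1 .
\end{equation}
It is finite by dominated convergence.

\begin{theo}
\label{theo3}
Let $T=n$ and $\Pr(h=0)=0$. For fixed $\lambda_1,\lambda_2$, both $r^*$ and $r^*_{CSI}$ are $\Theta(\sqrt n)$. If $\lambda_1\leq\lambda_2$, then
\begin{align}
\liminf_{n\to\infty}\frac{r^*_{CSI}}{\sqrt n}&\geq\tfrac12\,\Delta(4\lambda_1,2\lambda_2),\label{lo}\\
\limsup_{n\to\infty}\frac{r^*}{\sqrt n}&\leq251\,\Delta(\lambda_1/5,\lambda_2/2).\label{up}
\end{align}
\end{theo}

\begin{proof}
Write the $l$th symbol as $\sqrt{P/2}(x_{2l-1}+\jj x_{2l})$ with $x_i\in\{\pm1\}$. Distances refer to these bits.

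\emph{Converse.} Given $h$, the output is equivalent to $2n$ independent variables $\mathcal N(\mu x_i,1)$, where $\mu=\sqrt P|h|$. The $\chi^2$ divergence between the two laws is $V(h)$ in either direction. Put $s=2(r^*_{CSI}+1)/\sqrt n$. We need only consider subsequences on which $s$ is bounded. Lemma \ref{le1} then applies with $L=2n$ and $L\ep^2\leq s^2$, and its $x$ and $X'$ do not depend on $h$.

Given $h$, let $e_1(h)$ be the probability that receiver $x$ rejects $x$, and $e_2(h)$ the probability that it accepts $X'$. Their means are at most $\lambda_1$ and $\lambda_2$. By (\ref{tv}),
\[
1-\lambda_1-\lambda_2\leq\E\min\big\{1,\sqrt{e^{s^2V(h)}-1}\big\},
\]
so $s$ is bounded away from zero. Next let $H=\{h:e_2(h)\leq\frac12\}$. Markov's inequality gives $\Pr(h\notin H)\leq2\lambda_2$. On $H$, (\ref{cs}) gives $e^{-s^2V(h)}\leq4e_1(h)$. Hence $s\geq\Delta(4\lambda_1,2\lambda_2)$, which proves (\ref{lo}).

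\emph{The code.} Lowering $\lambda_1$ if necessary, assume $\lambda_1\leq\lambda_2$. Fix $s>\Delta(\lambda_1/5,\lambda_2/2)$. By inner regularity, there is a compact set $H$ with $0\notin H$ and
\begin{equation}
\label{H}
\Pr(h\notin H)\leq\tfrac23\lambda_2,\quad\E\big[e^{-s^2V(h)};\,h\in H\big]\leq\tfrac15\lambda_1 .
\end{equation}
Every codeword starts with the same $n_p=\lceil n^{0.45}\rceil$ pilots. This leaves $L=2(n-n_p)$ bits. For integers $k$, positive or not, put
\[
d_k=3s\,2^k\sqrt L,\quad\nu_k=\sqrt{1+|k|},\quad b_k=\nu_k2^{-k}.
\]
We use those $k$ with $\frac12n^{0.4}<d_k\leq n^{0.6}$, so $2^{|k|}=O(n^{0.1})$. Let $m_k$ be the largest integer for which $\theta_k=1-2m_k/L$ is at least $b_k/\sqrt{1+b_k^2}$. Both $\theta_k$ and $1-\theta_k$ are $\Omega(n^{-0.22})$, so rounding changes them by factors $1+o(1)$, uniformly in $k$. In particular, $\beta_k=(2+o(1))\operatorname{arsinh}b_k$.

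For $u$ at distance $m_k$ from $x$, define the weights
\begin{equation}
\omega_i=\frac{\theta_k-x_iu_i}{\sqrt{L(1-\theta_k^2)}} .
\end{equation}
They satisfy $\sum_i\omega_i=0$ and $\sum_i\omega_i^2=1$. Also $\|\omega\|_\infty=O((1+b_k)/\sqrt L)$, so
\begin{equation}
\label{small}
\|\omega\|_\infty=O(n^{-0.39}),\qquad d_k\|\omega\|_\infty=O(n^{0.1}).
\end{equation}
To control phase errors, put $\sigma_{2l}=-\sigma_{2l-1}=x_{2l-1}x_{2l}$. Let $U_k(x)$ consist of those $u$ with $|\sum_i\omega_i\sigma_i|\leq2$. For $u$ uniform on the sphere, $\E\omega_i^2=1/L$ and $\E\omega_i\omega_{i'}=-1/(L(L-1))$ for $i\neq i'$. Thus $\E(\sum_i\omega_i\sigma_i)^2\leq2$, and $U_k(x)$ contains at least half of the sphere.

Apply Lemma \ref{le2} with $\eta_k=3\theta_kd_k$ and $d_*=n^{0.4}$. For $k\geq0$, we have $\theta_k\beta_k\leq(2+o(1))b_k^2$. For $k=-j<0$, the bound $b_k\leq2^{3j/2}$ gives $2\operatorname{arsinh}b_k\leq1.49+2.08j$. Therefore
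\[
\sum_k2^k\theta_k\beta_k\leq8+5.65+o(1).
\]
The pilots and the other terms of (\ref{cost}) cost $o(\sqrt n)$. The redundancy is at most $(13.65+o(1))\,9s\sqrt{2n}/\ln2$, which is below $251s\sqrt n$ for large $n$.

Let $x,x'$ be codewords with $d_k\leq d=d(x,x')<2d_k$. Put $F=F(x,x')$ and $u=u_k(x)$. By (\ref{margin}), the number
\[
I=\sum_{i\in F}x_iu_i=d(x',u)-m_k
\]
is either $0$ or greater than $3\theta_kd_k$. In both cases $|\theta_kd-I|\geq\theta_kd_k$. The weights that belong to $u$ hence satisfy
\begin{equation}
\label{signal}
\Big|\sum_{i\in F}\omega_i\Big|=\frac{|\theta_kd-I|}{\sqrt{L(1-\theta_k^2)}}\geq\frac{d_kb_k}{\sqrt L}=3s\nu_k .
\end{equation}

\emph{The decoder.} Let $G\sim\mathcal N(0,1)$ and $g_\mu(v)=\min\{e^{-2\mu v},B\}$. Define
\begin{align*}
\Gamma(\mu)&=\E g_\mu(-\mu+G)-\E g_\mu(\mu+G),\\
\Sigma(\mu)&=\operatorname{Var}g_\mu(\mu+G).
\end{align*}
Both are continuous. As $B\to\infty$, both tend to $e^{4\mu^2}-1$, uniformly on compact sets. Fix $B$ so that $\Gamma(\mu)>0$ and $\Gamma(\mu)^2/\Sigma(\mu)\geq0.95V(h)$ for $\mu=\sqrt P|h|$, $h\in H$.

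Let $\hh$ be the least-squares estimate of $h$ from the pilots. Put $\hat\mu=\sqrt P|\hh|$ and $\delta=n^{-0.22}$. From now on $y$ and $c$ denote the output and the codeword of receiver $x$ with the pilots removed. If $\hh$ is farther than $\delta$ from $H$, the receiver accepts. Otherwise it forms the real numbers $v_i$ given by $v_{2l-1}+\jj v_{2l}=\sqrt2\,y_le^{-\jj\arg\hh}$, and
\[
Z_k=\sum_i\omega_i\,g_{\hat\mu}(x_iv_i)
\]
with the weights of $u_k(x)$. It accepts if
\begin{align}
\|y-\hh c\|^2&\leq L/2+n^{0.58},\label{mse}\\
|Z_k|&\leq\tfrac32s\nu_k\Gamma(\hat\mu)\quad\text{for all }k.\label{look}
\end{align}
Test (\ref{mse}) is a pilot-based form of the $mse$ metric of \cite{li}.

\emph{The error rates.} Fix $h$. All estimates below are uniform in the codewords and in $k$. Since $\Pr(|\hh-h|>\delta)\leq e^{-Pn^{0.01}}$, we may condition on a value of $\hh$ within $\delta$ of $h$. The remaining noise is independent of $\hh$. If $h\notin H$, the receiver then accepts for all large $n$. Suppose that $h\in H$, and that $x'$ is sent, with symbols $c'$ and $d=d(x,x')\geq0$.

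Put $e=hc'-\hh c$. The left side of (\ref{mse}) has mean $L/2+\|e\|^2$ and variance $L/2+2\|e\|^2$. If $d=0$, then $\|e\|^2\leq Pn^{0.56}$. If $d>n^{0.6}$, then
\[
\|e\|\geq|h|\sqrt{2Pd}-\delta\sqrt{nP}=\Omega(n^{0.3}).
\]
By Chebyshev's inequality, (\ref{mse}) decides both cases correctly with probability $1-o(1)$.

It remains to study $Z_k$ for all $k$ when $d=0$, and for the $k$ with $d_k\leq d<2d_k$ when $n^{0.4}<d\leq n^{0.6}$. Write $\sqrt Phe^{-\jj\arg\hh}=\mu_1+\jj\mu_2$, so that $\mu_1=\hat\mu+O(\delta)$ and $\mu_2=O(\delta)$. The variables $x_iv_i$ are independent Gaussians of unit variance. On unchanged QPSK symbols, their means are exactly $\mu_1+\mu_2\sigma_i$. On the other bits, of which there are at most $2d$, the means are $-\hat\mu+O(\delta)$ for $i\in F$ and $\hat\mu+O(\delta)$ for $i\notin F$.

Since $0\leq g_{\hat\mu}\leq B$, the mean and variance of $g_{\hat\mu}(v+G)$ are Lipschitz in $v$. Hence, for some $A_0$ and some $A_1=O(\delta)$,
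\[
\E g_{\hat\mu}(x_iv_i)=A_0+A_1\sigma_i+\Gamma(\hat\mu)1_{\{i\in F\}}+\delta_i ,
\]
where $\delta_i=O(\delta)$ and at most $2d$ of the $\delta_i$ are nonzero. In $\E Z_k$, the term $A_0$ cancels because the weights sum to zero. The term $A_1$ contributes $O(\delta)$ by the choice of $U_k(x)$. The $\delta_i$ contribute $O(n^{-0.12})$ by (\ref{small}). Thus
\begin{align*}
\E Z_k&=\Gamma(\hat\mu)\sum_{i\in F}\omega_i+o(1),\\
\operatorname{Var}Z_k&\leq\Sigma(\hat\mu)+O(\delta)+B^2d\|\omega\|_\infty^2=\Sigma(\hat\mu)+o(1).
\end{align*}
By (\ref{signal}), a wrong decision in (\ref{look}) requires a deviation of at least $\frac32s\nu_k\Gamma(\hat\mu)-o(1)$. We have $\nu_k\|\omega\|_\infty=o(1)$ and $\frac98\cdot0.95>1$. For large $n$, Bernstein's inequality therefore bounds each such one-sided deviation by $z^{1+|k|}$, where $z=e^{-s^2V(h)}$.

Given $h\in H$, the type-II error rate is at most $z+o(1)$. The type-I error rate is at most
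\[
\min\Big\{1,\frac{2z(1+z)}{1-z}\Big\}+o(1)\leq4z+o(1).
\]
By (\ref{H}) and dominated convergence, the overall rates are at most $\frac45\lambda_1+o(1)$ and $\frac23\lambda_2+\frac15\lambda_1+o(1)$. Both constraints hold for large $n$, which proves (\ref{up}).
\end{proof}

\begin{re}
Let $h\sim\CN(0,1)$ and $\lambda_1\leq\lambda_2\leq1/(64\max\{1,P\})$. Put $\Lambda=1+\ln(\lambda_2/\lambda_1)$. Then all limit points of $r^*/\sqrt n$ and $r^*_{CSI}/\sqrt n$ lie between $\frac1{21}$ and $251$ times
\begin{equation}
\label{ray}
\sqrt{\Lambda/(P\lambda_2)} .
\end{equation}
For the upper bound, take $s$ equal to (\ref{ray}) and $H=\{|h|^2\geq\lambda_2/2\}$. From $V(h)\geq4P|h|^2$ we get $\E[e^{-s^2V(h)};\,h\in H]\leq\lambda_2e^{-2\Lambda}/(4\Lambda)\leq\lambda_1/5$.

For the lower bound, the event $|h|^2\leq16\lambda_2$ has probability at least $14\lambda_2$, and $V(h)\leq110P\lambda_2$ on it. Any $s$ admissible for $\Delta(4\lambda_1,2\lambda_2)$ thus satisfies $12\lambda_2e^{-110P\lambda_2s^2}\leq4\lambda_1$. This gives $s^2\geq\Lambda/(110P\lambda_2)$.

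In this range CSI is worth at most an absolute factor. Lowering $\lambda_1$ is also much cheaper than lowering $\lambda_2$, which favors the priority given to missed detections in \cite{li}.
\end{re}

\section{Numerical Results}
Table \ref{tab} evaluates the exponent of $n$ in Theorem \ref{theo2}. Each redundancy is measured from its own first-order term. With CSI, the exponent leaves $\frac12$ at $P=\frac14$, or about $-6$ dB. Without CSI it does so when $4(T-1)P^2>1+TP$, which for $T=2$ means $P>(1+\sqrt5)/4\approx0.81$. As $P\to\infty$, the ratio of the two exponents tends to $T/(T-1)$.

\begin{table}[htbp]
\caption{Exponent of the redundancy for Rayleigh block fading}
\label{tab}
\centering
\begin{tabular}{c|ccc}
$P$ & with CSI & no CSI, $T=8$ & no CSI, $T=2$\\
\hline
$0.5$ & $0.382$ & $0.443$ & $0.500$\\
$1$ & $0.268$ & $0.308$ & $0.451$\\
$10$ & $0.046$ & $0.052$ & $0.087$
\end{tabular}
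\end{table}

These values are computed from (\ref{gamma}) and (\ref{rho}), not simulated. The constants in our bounds are not optimized, so the table does not predict performance at short lengths.

\section{Conclusion}
We determined the order of the redundancy of deterministic identification with QPSK, with and without CSI, in two fading models. For Rayleigh blocks of fixed length, the order falls below $\sqrt n$ from effective SNR $\frac14$ on, and CSI lowers the exponent whenever $P>\frac14$. For one block with an almost surely nonzero coefficient, the order is $\sqrt n$ with or without CSI. Our codes come from an existence argument. Efficient constructions, the exact leading constants, and coherence times between the two extremes remain open.

\end{document}
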